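\documentclass[11pt, a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\oo}[2]{\left]#1, #2\right[}
\newcommand{\D}{\,\mathrm{d}}

\title[Tangent approximation of activation functions]{A short proof of the quadratic convergence of tangent approximations to smooth activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adaptive quadrature of Magueresse and Badia replaces a smooth activation function by a continuous piecewise linear (CPWL) function made of $n$ of its tangents. Their main approximation result states that the best such function in $L^p(\RR)$ converges at the rate $n^{-2}$, and its derivative at the rate $n^{-1}$, in $L^q(\RR)$ for every $q \geq p$. In this note, we derive this result from two pointwise inequalities and the relocation of a single tangent. The proof is elementary, gives explicit constants and needs no analyticity. It applies to the minimiser itself in all of these norms, whereas the original argument estimates a competitor. Our constants are independent of $q$, and uniform in $p$ away from the integrability threshold. An example shows that uniformity up to the threshold is impossible.
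\end{abstract}

\maketitle

\section{Introduction}

Solving a partial differential equation with a neural network requires integrating the network and its derivatives. Magueresse and Badia \cite{mb} do so on a mesh whose cells are the linear regions of a second network, in which the activation $\rho$ is replaced by a CPWL function built from tangents to $\rho$. Their bound on the integration error rests on the convergence rate of this approximation on the whole real line \cite[Prop.~1]{mb}.

\subsection*{Free knots and optimal point sets}

Placing knots so as to equidistribute a power of a derivative is a classical device in spline approximation \cite{deboor, barrow}; see also \cite{berjon}, on which \cite{mb} draws. Exploiting the monotonicity of this derivative, or of a majorant, is classical too \cite{deboor}, \cite[Ch.~12]{dl}. For tangent approximations of convex functions with positive Hessian on compact domains, the exact asymptotics of the minimal $L^p$ error are given in \cite{baeta}.

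Estimating a minimiser in a norm other than the one it minimises is a separate problem, known in quantisation theory as distortion mismatch. Graf, Luschgy and Pag\`es address it by comparing the gain from inserting a point with the cost of deleting one \cite{glp08}, \cite[Sect.~2]{glp12}. Related uniform bounds for optimal configurations are due to Gruber \cite{gruber}.

\subsection*{Motivations and contributions}

The only earlier proof of \cite[Prop.~1]{mb} that we know of is the original one. It studies the ratio between the error on an interval and a quasi-norm of $\rho''$ on that interval \cite[Lem.~2]{mb}. This calls for the regularity of the intersection point of two tangents and for expansions of three integrals, to arbitrary order at the zeros of $\rho''$. The analysis must then be repeated for the derivative and for the uniform norm. It yields bounds for one equidistributed approximant, and minimality transfers only the $L^p$ bound to the best approximation in $L^p$.

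We use a monotone majorant of $|\rho''|$ instead, and never locate the intersection of two tangents. The local error bound then takes one line. The derivative is controlled pointwise by the error, in the manner of Landau's inequality \cite{landau}. The same inequality lets us adapt the insertion and deletion argument of \cite{glp08, glp12}, with no lower bound on $|\rho''|$, and obtain a uniform bound for the minimiser. Our contribution is this combination of known ideas. No result from the works above is assumed.

\subsection*{Outline}

Sect.~\ref{sect:prelim} fixes the setting. The convergence rate is stated in Sect.~\ref{sect:rate}, together with its consequence for networks. In Sect.~\ref{sect:constants} we compare our constants with those of \cite{mb}, and Sect.~\ref{sect:conclusion} concludes. The proofs are collected in Apdx.~\ref{app:proofs}; that of the main result consists of \ref{proof:cell}--\ref{proof:main}.

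\section{Preliminaries}
\label{sect:prelim}

\subsection{Assumptions on the activation function}

Let $\alpha > 0$ and let $\rho: \RR \to \RR$ be twice differentiable. We make two assumptions.
\begin{itemize}
    \item The function $t \mapsto (1 + |t|)^{2+\alpha} \rho''(t)$ is bounded.
    \item A finite set $Z \subset [-\infty, +\infty]$ containing $\pm\infty$ is given, and $\rho$ is convex or concave between any two consecutive points of $Z$. We write $z = |Z|$.
\end{itemize}
Both hold in the setting of \cite[Prop.~1]{mb}. There, $\rho$ belongs to the class $\mathcal{A}^\alpha$, defined by the first assumption and by analyticity near the zeros of $\rho''$. The set $Z$ consists of $\pm\infty$ and the boundary of $\{\rho'' = 0\}$. It is finite by the hypothesis $n \geq z$, and $\rho''$ cannot change sign between its points by Darboux's theorem.

By the first assumption, we can fix $M > 0$ such that
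\begin{equation}
    \label{eq:majorant}
    |\rho''(u)| \leq m(t) := M (1 + |t|)^{-2-\alpha} \qquad \text{whenever } |u - t| \leq 1.
\end{equation}
We write $\|\cdot\|_q$ for the norm of $L^q(\RR)$, which is a quasi-norm if $q < 1$, and set $1/\infty = 0$.

\subsection{Approximation space}

For $s \in [-\infty, +\infty]$ and $t \in \RR$, define
\begin{equation}
    \label{eq:remainder}
    R_s(t) = \int_t^s \int_v^s \rho''(u) \D u \D v = \int_t^s (u - t) \rho''(u) \D u.
\end{equation}
These integrals converge absolutely by \eqref{eq:majorant}. Since $R_s'' = \rho''$, the function $T_s = \rho - R_s$ is affine. Both $R_s$ and $R_s'$ tend to zero at $s$, so $T_s$ is the tangent to $\rho$ at $s$, or the asymptote if $s = \pm\infty$.

\begin{definition}[Tangent approximation]
    A \emph{knot set} is a finite set $S$ with $Z \subset S \subset [-\infty, +\infty]$. Its \emph{cells} are the open intervals between consecutive knots. On a cell $\oo{a}{b}$, we set $\rho_S = \max(T_a, T_b)$ if $\rho$ is convex there and $\rho_S = \min(T_a, T_b)$ if it is concave. At finite knots, $\rho_S = \rho$. For $n \geq z$, a \emph{best approximation} $\pi_{n,p}[\rho]$ is any $\rho_S$ that minimises $\|\rho - \rho_S\|_p$ subject to $|S| = n$.
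\end{definition}

The functions $\rho_S$ with $|S| = n$ form the space $\mathcal{A}_n(\rho)$ of \cite{mb}. The error $e_S = |\rho - \rho_S|$ satisfies
\begin{equation}
    \label{eq:error}
    e_S = \min(|R_a|, |R_b|) \qquad \text{on each cell } \oo{a}{b}.
\end{equation}
It is continuous and piecewise $\mathcal{C}^1$, and tends to zero at every knot, including $\pm\infty$. Outside a finite set, $|e_S'| = |\rho' - \rho_S'|$. Because $\rho''$ keeps its sign on a cell, \eqref{eq:remainder} shows that $|R_s(t)|$ does not increase when $s$ moves towards $t$ within a cell. Hence \emph{adding knots never increases $e_S$}. Finally, the knot nearest to $t$ is an end of its cell, so that
\begin{equation}
    \label{eq:taylor}
    e_S(t) \leq \tfrac{1}{2} M (t - s)^2 \qquad \text{for all } t \in \RR \text{ and all finite } s \in S.
\end{equation}

\section{Convergence rate of the best approximation}
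\label{sect:rate}

\subsection{Two pointwise bounds}

Fix $1/\alpha < p \leq \infty$ and define $r$ by $1/r = 2 + 1/p$. Then $(2 + \alpha) r > 1$, and we can set
\[
    K = \|m\|_r = M \left(\frac{4 + 2/p}{\alpha - 1/p}\right)^{2 + 1/p}, \qquad w = (m/K)^r, \qquad \mu(J) = \int_J w.
\]
Thus $w$ is an even probability density that decreases on $\RR_+$, and $m = K w^{2 + 1/p}$. The following lemmas hold for every knot set $S$.

\begin{lemma}[Error on a cell]
    \label{lem:cell}
    If $J$ is a cell of $S$ and $t \in J$, then $e_S(t) \leq K \mu(J)^2 w(t)^{1/p}$.
\end{lemma}
\begin{proof}
    See \ref{proof:cell}.
\end{proof}

\begin{lemma}[Slope of the error]
    \label{lem:slope}
    If $0 < h \leq 1$, then $|e_S'| \leq e_S / h + h m$ outside a finite set.
\end{lemma}
\begin{proof}
    See \ref{proof:slope}.
\end{proof}

\subsection{Main result}

Lem.~\ref{lem:cell} bounds both the minimal $L^p$ error and the cost of deleting a well-chosen knot. Lem.~\ref{lem:slope} shows that a high peak of the error cannot be narrow, so that moving this knot to the peak would improve the approximation. This leads to the main result.

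\begin{proposition}[Convergence of the best approximation]
    \label{prop:main}
    Let $1/\alpha < p \leq \infty$, $n \geq z$ and $N = n - z + 1$. A best approximation $\pi_{n,p}[\rho]$ exists, and every best approximation satisfies, for all $p \leq q \leq \infty$,
    \begin{align*}
        \|\rho - \pi_{n,p}[\rho]\|_q   & \leq \frac{C_p}{N^2} \leq \frac{z^2 C_p}{n^2},                      \\
        \|\rho' - \pi_{n,p}[\rho]'\|_q & \leq \frac{2^{1 + 1/p} C_p}{N} \leq \frac{2^{1 + 1/p} z C_p}{n}.
    \end{align*}
    Here $C_p = \max\bigl\{M,\ 8 K \bigl(4/(1 - 2^{-p})\bigr)^{1/p}\bigr\}$ for $p < \infty$, and $C_\infty = \max\{M, 8K\}$.
\end{proposition}
\begin{proof}
    See \ref{proof:main}.
\end{proof}

\subsection{Consequence for the integration error}

The case $q = \infty$ is the one needed for the quadrature. For completeness we include the deduction, which is that of \cite[Sect.~5]{mb}.

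\begin{corollary}[Networks and quadratures]
    \label{cor:networks}
    Let $u$ and $u_n$ be feed-forward networks on $\Omega \subset \RR^d$ with the same fixed parameters, activated by $\rho$ and $\pi_{n,p}[\rho]$ respectively. Then
    \[
        \|u - u_n\|_{L^\infty(\Omega)} = O(n^{-2}), \qquad \|\nabla u - \nabla u_n\|_{L^\infty(\Omega)} = O(n^{-1}).
    \]
    Let also $\mathcal{I}$ and $\mathcal{Q}_n$ be bilinear forms on the span of $u$ and $u_n$, bounded for the $W^{1,\infty}(\Omega)$ norm uniformly in $n$. If $\mathcal{Q}_n(u_n, u_n) = \mathcal{I}(u_n, u_n)$, then $|\mathcal{I}(u, u) - \mathcal{Q}_n(u, u)| = O(n^{-1})$.
\end{corollary}
\begin{proof}
    See \ref{proof:networks}.
\end{proof}

\section{Discussion of the constants}
\label{sect:constants}

In \cite[Prop.~1]{mb}, the coefficients of $n^{-2}$ and $n^{-1}$ are unspecified constants $A_q(\rho)$ and $B_q(\rho)$, multiplied by powers of $\|\rho''\|_{1/(2+1/q)}$, of $\|\rho''\|_\infty$ and of the number of cells of $Z$ on which $\rho$ is not affine. These factors are finite and independent of $n$ and $p$. They are positive unless $\rho$ is affine, in which case the error is zero. Dividing our constants by them therefore gives the inequalities of \cite{mb} in their printed form, for the same range of $\alpha$, $p$, $q$ and $n$.

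Moreover, $C_p$ is bounded on $[p_0, \infty]$ for every $p_0 > 1/\alpha$, so the constants can be chosen independent of $p$ on such a range. The operator $\pi_{n,p}$ is introduced in \cite{mb} for $p \geq 2$. When $\alpha > 1/2$, as for both activations used there, one constant thus serves for all $2 \leq p \leq q \leq \infty$.

Read literally, the wording of \cite{mb} asks two more things of the constants. They should be independent of $p$ all the way down to $1/\alpha$. They should also serve in the local estimates of \cite[Lem.~2]{mb}, the first of which states that for all cells $J$,
\begin{equation}
    \label{eq:local}
    \|e_S\|_{L^p(J)} \leq A_p(\rho) \|\rho''\|_{L^r(J)}.
\end{equation}
Whenever the local estimates hold, the second requirement is met by enlarging their constants. In general, however, neither requirement can be met, so no proof can retain them.

\begin{proposition}[Limits on the constants]
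    \label{prop:limits}
    Let $\alpha > 0$. The following functions belong to $\mathcal{A}^\alpha$, with $Z = \{\pm\infty\}$.
    \begin{enumerate}
        \item[(a)] Let $\rho''(t) = (1 + |t|)^{-2-\alpha}$ and $p_n = 1/\alpha + 1/n$. For every $1/\alpha < q \leq \infty$, the error $\|\rho - \pi_{n,p_n}[\rho]\|_q$ does not tend to zero.
        \item[(b)] Let $\rho''(t) = \exp(-t^2) + \sum_{k \geq 2} \max(0, 2^{-k} - |t - k|)$. For every $1/\alpha < p \leq \infty$, no finite constant satisfies \eqref{eq:local} for all knot sets and cells.
    \end{enumerate}
\end{proposition}
\begin{proof}
    See \ref{proof:limits}.
\end{proof}

\section{Conclusion}
\label{sect:conclusion}

The rates $n^{-2}$ and $n^{-1}$ require only the decay of $\rho''$ and finitely many changes of convexity. A single knot distribution, which depends on $\alpha$ and $p$ alone, attains the rate in $L^p$. The optimality of the best approximation under the relocation of one knot then carries this rate to every $L^q$ with $q \geq p$.

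\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cell}}
\label{proof:cell}

\begin{proof}
    Let $J = \oo{a}{b}$ and suppose that $t \geq 0$. For $t \leq v \leq u$, the monotonicity of $w$ gives $|\rho''(u)| \leq K w(u)^{2 + 1/p} \leq K w(t)^{1/p} w(v) w(u)$. By \eqref{eq:remainder} and \eqref{eq:error},
    \[
        e_S(t) \leq |R_b(t)| \leq K w(t)^{1/p} \int_t^b \int_v^b w(v) w(u) \D u \D v \leq K w(t)^{1/p} \mu(J)^2.
    \]
    The case $t < 0$ is symmetric, with $R_a$ in place of $R_b$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slope}}
\label{proof:slope}

\begin{proof}
    All but finitely many $t$ lie in a cell $\oo{a}{b}$ and have a neighbourhood on which $e_S = |R_a|$, or one on which $e_S = |R_b|$. By symmetry, we treat the first case. Set $g(v) = \int_a^v |\rho''|$ for $a < v \leq t$, and $g(v) = 0$ for $v \leq a$. Then $g \geq 0$ and $e_S'(t) = g(t)$. By \eqref{eq:majorant}, $g \geq g(t) - h m(t)$ on $[t - h, t]$. Therefore
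    \[
        e_S(t) = \int_{-\infty}^t g \geq \int_{t-h}^t g \geq h \bigl(|e_S'(t)| - h m(t)\bigr). \qedhere
    \]
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
\label{proof:main}

\begin{proof}
    Let $S$ be the knot set of a best approximation, whose existence is checked in {\itshape (iv)}. We write $e = e_S$ and $H = \|e\|_\infty$. Since $n = N + z - 1 \leq zN$, it is enough to prove the bounds in terms of $N$.

    \smallskip
    {\itshape (i) Bound in $L^p$.}
    Add to $Z$ the $N - 1$ points that cut $\RR$ into $N$ intervals of equal $\mu$-measure. If some of them already lie in $Z$, add arbitrary points to reach $n$ knots. Every cell has measure at most $1/N$, so by Lem.~\ref{lem:cell} the error of this knot set is at most $K N^{-2} w^{1/p}$. As $\|w^{1/p}\|_p = 1$, the minimality of $S$ gives
    \[
        \|e\|_p \leq K N^{-2} \leq C_p N^{-2}.
    \]

    {\itshape (ii) Bound in $L^\infty$.}
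    We claim that $H \leq C_p N^{-2}$. By {\itshape (i)} and $C_p \geq M$, we may assume that $p < \infty$ and $H > M N^{-2}$. The function $e$ attains $H$ at a point $c \notin S$. Let $S^+ = S \cup \{c\}$. Lem.~\ref{lem:slope} with $h = 1/N$ gives $|e'| \leq NH + M/N \leq 2NH$. Together with \eqref{eq:taylor}, this shows that
    \[
        e(t) \geq \frac{H}{2} \quad \text{and} \quad e_{S^+}(t) \leq \frac{M}{32 N^2} \leq \frac{H}{4} \qquad \text{for } |t - c| \leq \frac{1}{4N}.
    \]
    Since $e_{S^+} \leq e$ everywhere, it follows that
    \begin{equation}
        \label{eq:gain}
        \int_\RR e^p - \int_\RR e_{S^+}^p \geq \frac{1 - 2^{-p}}{2N} \left(\frac{H}{2}\right)^p.
    \end{equation}
    For each of the $N$ knots $s \in S^+ \setminus Z$, let $J_s$ be the open interval between its two neighbours in $S^+$. No point lies in more than two of these intervals, so $\mu(J_s) \leq 2/N$ for some $s$. The set $S' = S^+ \setminus \{s\}$ has $n$ knots, $J_s$ is one of its cells, and $e_{S'} = e_{S^+}$ outside $J_s$. By the minimality of $S$ and Lem.~\ref{lem:cell},
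    \begin{equation}
        \label{eq:cost}
        \int_\RR e^p - \int_\RR e_{S^+}^p \leq \int_\RR e_{S'}^p - \int_\RR e_{S^+}^p \leq \int_{J_s} e_{S'}^p \leq K^p \left(\frac{2}{N}\right)^{2p+1}.
    \end{equation}
    Comparing \eqref{eq:gain} with \eqref{eq:cost} yields $(1 - 2^{-p}) H^p \leq 4 (8K/N^2)^p$, which proves the claim.

    \smallskip
    {\itshape (iii) Bounds in $L^q$.}
    For $p \leq q < \infty$, we have $\int |f|^q \leq \|f\|_\infty^{q-p} \int |f|^p$. Hence $\|f\|_q \leq \max(\|f\|_p, \|f\|_\infty)$ for all $p \leq q \leq \infty$, and {\itshape (i)} and {\itshape (ii)} give $\|e\|_q \leq C_p N^{-2}$. Since $r < q$, the same inequality gives $\|m\|_q \leq \max(K, M) \leq C_p$. By Lem.~\ref{lem:slope} with $h = 1/N$,
    \[
        \|e'\|_q \leq 2^{1/q} \bigl(N \|e\|_q + N^{-1} \|m\|_q\bigr) \leq 2^{1 + 1/p} C_p N^{-1},
    \]
    where the factor $2^{1/q}$ covers the quasi-triangle inequality when $q < 1$.

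    \smallskip
    {\itshape (iv) Existence.}
    Take a minimising sequence of knot sets. Along a subsequence, the ordered knots converge in the compact space $[-\infty, +\infty]^n$, and their limits form a knot set $S^*$ with at most $n$ elements. The map $s \mapsto R_s(t)$ is continuous on $[-\infty, +\infty]$, so by \eqref{eq:error} the errors converge to $e_{S^*}$ at every $t \notin S^*$. By Fatou's lemma, or directly if $p = \infty$, $\|e_{S^*}\|_p$ is at most the infimum. Completing $S^*$ to $n$ knots gives a minimiser.
\end{proof}

\subsection{Proof of Corollary \ref{cor:networks}}
\label{proof:networks}

\begin{proof}
    Let $\sigma = \pi_{n,p}[\rho]$ and let $\sigma'$ be its right derivative. We prove the two rates by induction on the layers. Affine maps preserve them. If $v$ and $v_n$ are the inputs of the same neuron in the two networks, then almost everywhere
    \begin{align*}
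        \rho(v) - \sigma(v_n)         & = [\rho(v) - \rho(v_n)] + (\rho - \sigma)(v_n),                                                        \\
        \nabla[\rho(v) - \sigma(v_n)] & = [\rho'(v) - \rho'(v_n)] \nabla v + (\rho' - \sigma')(v_n) \nabla v + \sigma'(v_n) \nabla (v - v_n).
    \end{align*}
    The functions $\rho'$, $\rho''$, $\nabla v$ and $\sigma'$ are bounded independently of $n$. By the induction hypothesis and Prop.~\ref{prop:main} with $q = \infty$, the first line is $O(n^{-2})$ and the second is $O(n^{-1})$. Finally, the form $\mathcal{E} = \mathcal{I} - \mathcal{Q}_n$ vanishes at $(u_n, u_n)$, so $\mathcal{E}(u, u) = \mathcal{E}(u - u_n, u) + \mathcal{E}(u_n, u - u_n) = O(n^{-1})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}
\label{proof:limits}

\begin{proof}
    In both cases $\rho''$ is continuous and positive and has the required decay, so $\rho \in \mathcal{A}^\alpha$.

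    \smallskip
    {\itshape (a) Dependence on $p$.}
    Let $S$ be an optimal set of $n$ knots for $p = p_n$. We use the following consequence of \eqref{eq:remainder} and \eqref{eq:error}: if $\oo{t - d}{t + d}$ contains no knot and $\rho'' \geq \lambda$ on it, then
    \begin{equation}
        \label{eq:lower}
        e_S(t) \geq \lambda d^2 / 2.
    \end{equation}
    One of the $n$ intervals $\oo{L}{2L}$, with $L = 2^k$ and $0 \leq k < n$, contains no knot. On it, $(3L)^{-2-\alpha} \leq \rho'' \leq L^{-2-\alpha}$. Set $c = 3L/2$ and $\delta = (3^{-2-\alpha}/32)^{1/2} < 1/4$. For $|t - c| \leq \delta L$, \eqref{eq:lower} with $d = L/4$ gives $e_S(t) \geq \delta^2 L^{-\alpha}$, while $e_{S \cup \{c\}}(t) \leq R_c(t) \leq \delta^2 L^{-\alpha}/2$. Inserting $c$ thus lowers $\int e_S^p$ by at least
    \[
        2 \delta^{2p+1} (1 - 2^{-p}) L^{1 - \alpha p}.
    \]
    As $L^{1 - \alpha p} = 2^{-\alpha k/n} \geq 2^{-\alpha}$ and $1/\alpha < p \leq 1/\alpha + 1$, this gain is at least some $\gamma > 0$ independent of $n$.

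    Suppose that $\|e_S\|_q \to 0$. By \eqref{eq:lower}, the length of the longest subinterval of $[0, 1]$ without knots tends to zero. For large $n$, the interval $[0, 1]$ then contains three consecutive knots spanning a length less than $\gamma$. Deleting the middle one costs less than $\gamma$, because $\rho'' \leq 1$ keeps the error below $1$ on the merged cell. Moving this knot to $c$ contradicts the minimality of $S$.

    \smallskip
    {\itshape (b) Failure of the local estimate.}
    Consider the cell $J = \oo{a}{b} = \oo{k - 1/2}{k + 3/2}$ with $k \geq 2$. It meets exactly two of the triangular bumps, which are centred at $k$ and $k + 1$ and have masses $4^{-k}$ and $4^{-k-1}$. For $t \in [k + 1/4, k + 3/4]$, \eqref{eq:remainder} gives $R_a(t) \geq (t - k) 4^{-k}$ and $R_b(t) \geq (k + 1 - t) 4^{-k-1}$. Hence $\|e_S\|_{L^p(J)} \geq 2^{-1/p} 4^{-k-2}$. On the other hand, since $r \leq 1/2$,
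    \[
        \int_J |\rho''|^r \leq 2 \exp\bigl(-r (k - 1/2)^2\bigr) + 4 \cdot 2^{-k(1 + r)},
    \]
    and so $\|\rho''\|_{L^r(J)} = O(2^{-k(1 + 1/r)}) = O(8^{-k})$. Letting $k \to \infty$ rules out \eqref{eq:local}.
\end{proof}

\end{document}
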